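\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bsym}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Expect}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\title[Limits of Fixed-Point Approaches to Bertrand-Nash Prices]{Limits of Fixed-Point Approaches to Bertrand-Nash Prices Under Linear-in-Price Mixed-Logit Demand: Two Sharp Thresholds for Markets with Small Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

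\begin{document}

\begin{abstract}
We count the evaluations that deterministic matrix-free methods need to solve the Bertrand markup equations to a small fixed tolerance. Demand is Mixed Logit with utility linear in price, consumers' price coefficients differ by a factor of at most $R$, each firm has a sufficiently small share of each consumer's purchases, and each product has market share at least $1/n$ when prices equal costs. The worst-case count is bounded for $R<3$ and of order $\log n$ for $3<R<5$. For $R>5$ it is at least of order $\sqrt n$ and at most polynomial in $n$. The $\bsym\zeta$-iteration of Morrow and Skerlos attains the first bound, and a rescaled version attains the second. For every $R>5$ the $\bsym\zeta$-iteration can be unstable at a market's only equilibrium, under every constant damping.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Counterfactual studies of differentiated product markets require Bertrand-Nash equilibrium prices, most often under Mixed Logit demand \citep{Berry95}. \citet{MS10,MS11} rewrote the first-order conditions for these prices as a fixed-point equation, the $\bsym\zeta$-markup equation, and proposed iterating on it. The iteration has since been adopted in standard software \citep{CG20}. Its appeal is speed. In a market with 993 vehicles, \citet{MS10} report convergence with the work of fewer than 50 function evaluations, and Newton systems that \texttt{GMRES} solves in about 10 steps. They prove that the iterates stay bounded under suitable assumptions, but leave convergence open.

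The natural improvement of these findings would be a theorem that the number of evaluations does not grow with the market. This article determines how far such a theorem can go when utility is linear in price and firms are small, in the sense that no consumer is likely to buy from any one firm. Tastes for products and the pattern of ownership are otherwise arbitrary. The answer depends on the ratio $R$ of the largest price coefficient in the population to the smallest, and it changes twice.

Let $1/n$ be a lower bound on products' market shares, and fix a small tolerance on markups. If $R<3$, the $\bsym\zeta$ map is a contraction and a bounded number of evaluations suffices. If $3<R<5$, equilibrium is still unique, but the best method needs on the order of $\log n$ evaluations in the worst case. If $R>5$, every method needs at least on the order of $\sqrt n$ evaluations, and polynomially many suffice. With no lower bound on shares, any $R>3$ forces on the order of $\sqrt J$ evaluations in some markets with $J$ products. We also give, for every $R>5$, a market whose only equilibrium is unstable for the $\bsym\zeta$-iteration.

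The lower bounds apply to all deterministic methods that see the market through exact values and Jacobian-vector products of demand, the profit gradient, and the two markup maps. This includes both fixed-point iterations and all three \texttt{GMRES}-Newton methods of \citet{MS10}, with any damping or acceleration. It excludes methods that factor the full Jacobian or inspect the utility parameters. The hard markets have two price coefficients and a number of firms that does not grow with $J$.

Earlier theory for this game mainly concerns existence and uniqueness. \citet{MS10b} treat simple Logit demand, and \citet{NS18} treat a wider aggregative class. The closest result for Mixed Logit demand is that of \citet{AAF13}, who obtain existence and uniqueness for single-product firms from bounds on each firm's share of each consumer segment. Our small-firm assumption is of the same kind. \citet{Koh26} studies local price responses, and observes that small shares need not remove the interaction between products. \citet{Wang26} finds sharp stability thresholds for a different family of maps, affine Logit response systems. Evaluation lower bounds are known for general fixed-point problems \citep{HPV89,JR26}, but their hard instances are not markup equations. We know of no earlier evaluation lower bound for the markup equations, or of the thresholds $3$ and $5$.

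Several of our tools are borrowed. The adversary is a resisting oracle in the sense of \citet{NY83}, and it uses the extreme-point rounding of \citet{BF81}. Our examples are assembled from the $\tanh$ equation of mean-field choice models \citep{BD01}. The upper bound for $R<5$ verifies a weighted form of variational stability \citep{MZ19}, and the polynomial upper bound is a halving argument \citep{Lit88}.

Section \ref{SEC:Frame} states the main theorem. Section \ref{SEC:Upper} proves its upper bounds and Section \ref{SEC:Lower} its lower bounds. Section \ref{SEC:Other} gives the examples of instability and multiplicity.

\section{A Technical Framework}
\label{SEC:Frame}

We use the model of \citet{MS10} with utility linear in price. Table \ref{TAB:Assump} lists the added assumptions.

\begin{table}[ht]
\caption{Assumptions and their parameters.}
\label{TAB:Assump}
\begin{tabular}{ccl}
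Assumption & Parameter & Purpose\\ \hline
\ref{A1} & $R$ & To limit heterogeneity in price coefficients\\
\ref{A2} & $\sigma$ & To make every firm small for every consumer\\
\ref{A3} & $n$ & To measure the size of the market\\ \hline
\end{tabular}
\end{table}

\subsection{Mathematical Notation}
Vectors and matrices are bold. We write $\order(x)$ for a quantity bounded in magnitude by a constant times $x$, and $\Omega(x)$ for one bounded below by a positive constant times $x$. A quantity that is both is $\Theta(x)$; in particular it is positive. The letters $c$ and $C$ denote positive constants.

\subsection{Consumers, Products, and Profits}
There are $J$ products with unit costs $\vec c\ge\vec0$. Firm $f$ sets non-negative prices for the products in $\set J_f$, and $f(k)$ is the owner of product $k$. We write everything as a function of the markups $\vec m=\vec p-\vec c$. Consumer types $\theta$ have distribution $\mu$, and choose product $j$ with probability
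\[
P^L_j(\theta,\vec m)=\frac{e^{v_j(\theta)-\alpha(\theta)m_j}}{e^{\vartheta(\theta)}+\sum_l e^{v_l(\theta)-\alpha(\theta)m_l}}.
\]
Here $v_j$ and $\vartheta$ are arbitrary finite measurable functions, and $-\alpha c_j$ has been absorbed into $v_j$. The outside good has probability $P_0^L$. Demand is $P_j=\int P_j^L\,d\mu$. Firm $f$ earns $\int\hat\pi_f^L\,d\mu$, where $\hat\pi^L_f=\sum_{j\in\set J_f}P_j^Lm_j$. At an \emph{equilibrium}, each firm's prices maximize its profit globally given its rivals' prices.

\begin{assumption}\label{A1}
$1\le\alpha(\theta)\le R$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{A2}
Let $\sigma\in(0,1/2]$, $M=1/(1-\sigma)$, and $\set B=[0,M]^J$. Then $\sum_{j\in\set J_f}P_j^L(\theta,\vec m)\le\sigma$ for all $f$, all $\theta$, and all $\vec m\in\set B$.
\end{assumption}

\begin{assumption}\label{A3}
$P_j(\vec0)\ge1/n$ for all $j$.
\end{assumption}

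The lower bound in Assumption \ref{A1} fixes the unit of money. The upper bound justifies differentiation under the integral. Assumption \ref{A3} implies $J\le n$.

\subsection{The Markup Equations}
Let $\bsym\Lambda$ be the diagonal matrix with entries $\lambda_k=-\int\alpha P_k^L\,d\mu$. Let $\tilde{\bsym\Gamma}$ have entries $-\int\alpha P_j^LP_k^L\,d\mu$ when $f(j)=f(k)$, and zero otherwise. The derivatives of firms' profits in their own prices form the vector
\[
\vec F_\pi=(\bsym\Lambda-\tilde{\bsym\Gamma}^\top)\vec m+\vec P .
\]
Its zeros are called \emph{stationary}. The BLP-markup and $\bsym\zeta$-markup functions are
\[
\bsym\eta=-(\bsym\Lambda-\tilde{\bsym\Gamma}^\top)^{-1}\vec P,
\qquad
\bsym\zeta=\bsym\Lambda^{-1}(\tilde{\bsym\Gamma}^\top\vec m-\vec P).
\]
The first inverse exists because $P_0^L>0$ makes the matrix strictly diagonally dominant. Set $\vec F_\eta=\vec m-\bsym\eta$ and $\vec F_\zeta=\vec m-\bsym\zeta$. The iteration $\vec m\leftarrow\bsym\zeta(\vec m)$ is called $\bsym\zeta$-FPI.

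Let $\Expect_k$ denote expectation under the probability measure proportional to $\alpha P_k^L\,d\mu$, and let $h_f=1/\alpha+\hat\pi_f^L$. Then
\begin{equation}\label{Zeta}
\zeta_k=\Expect_k[h_{f(k)}],
\qquad
(\vec F_\pi)_k=\int\alpha P_k^L\,(h_{f(k)}-m_k)\,d\mu=\abs{\lambda_k}(\zeta_k-m_k).
\end{equation}

\subsection{Stationary Prices and Equilibria}
The box $\set B$ contains every solution.

\begin{lemma}\label{Box}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] On $\set B$ we have $1/R\le h_f\le M$, so $\bsym\zeta$ maps $\set B$ into itself.
\item[(ii)] If $m_k\le0$ is the smallest markup of firm $f(k)$, then $\zeta_k>m_k$.
\item[(iii)] If $m_k>M$ is the largest markup in the market, then $\zeta_k<m_k$.
\end{itemize}
Hence stationary points exist, all lie in $\set B$, and every equilibrium is stationary.
\end{lemma}

\begin{proof}
Claim (i) follows from $1+\sigma M=M$. In case (ii), $\hat\pi^L_{f(k)}\ge m_k$.

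For (iii), put $f=f(k)$ and $t=m_k-1>M-1$. It suffices to show $\hat\pi_f^L<t$ for every $\theta$. Let $V_f$ and $V_{-f}$ be the sums of $e^{v_j}$ over the products of $f$ and of its rivals. Apply Assumption \ref{A2} with own markups $M-1$ and rival markups $M$. Since $\sigma/(1-\sigma)=M-1$,
\[
V_fe^{-\alpha(M-1)}\le(M-1)\big(e^\vartheta+V_{-f}e^{-\alpha M}\big).
\]
Multiply by $e^{-\alpha(m_k-M)}<1$ and use $xe^{-\alpha x}\le1$. This gives
\[
\sum_{j\in\set J_f}(m_j-t)e^{v_j-\alpha m_j}\le V_fe^{-\alpha t}
<t\Big(e^\vartheta+\sum_{l\notin\set J_f}e^{v_l-\alpha m_l}\Big),
\]
which is $\hat\pi_f^L<t$.

Existence follows from (i) and Brouwer's theorem. By (ii), equilibrium markups are positive, so equilibrium prices are interior and stationary.
\end{proof}

Fixing rivals' markups in $[0,M]$ and merging their products into the outside good leaves a one-firm market. We call it the firm's \emph{residual market}. It satisfies Assumptions \ref{A1} and \ref{A2} with the same $R$ and $\sigma$.

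\begin{lemma}\label{Equil}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $\vec m^*$ is stationary. If each firm's residual market at $\vec m^*$ has only one stationary point, then $\vec m^*$ is an equilibrium.
\end{lemma}

\begin{proof}
Maximize firm $f$'s profit over $-c_j\le m_j\le M'$, for any $M'>M$. By Lemma \ref{Box} (ii) and (iii) in the residual market, a maximizer has all markups in $(0,M]$. It is therefore stationary, and equals $\vec m_f^*$.
\end{proof}

\subsection{Counting Evaluations}
An \emph{evaluation} takes any $\vec m,\vec d\in\mathbb R^J$. It returns the exact values of $\vec P$, $\bsym\Lambda$, $\vec F_\pi$, $\vec F_\eta$, and $\vec F_\zeta$ at $\vec m$, and their exact derivatives in the direction $\vec d$. One fixed-point step or one inner \texttt{GMRES} step costs one evaluation.

A \emph{matrix-free method} is a deterministic procedure that knows $R$, $\sigma$, $n$, the costs, and the ownership sets, and learns about demand only through evaluations. It may choose these adaptively, and all other computation is free. Its task is to output a \emph{$\delta$-solution}: a point $\vec m\in\set B$ with $\norm{\vec F_\zeta(\vec m)}_\infty\le\delta$.

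Let $Q(n)$ be the least number of evaluations with which some matrix-free method finds a $\delta$-solution in every market satisfying Assumptions \ref{A1}--\ref{A3}.

\begin{theorem}\label{Main}
For each $R\ge1$ other than $3$ and $5$ there are $\sigma_0,\delta_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$ and $\delta\in(0,\delta_0]$, the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $R<3$, then $Q(n)=\order(1)$.
\item[(ii)] If $3<R<5$, then $Q(n)=\Theta(\log n)$.
\item[(iii)] If $R>5$, then $Q(n)=\Omega(\sqrt n)$ and $Q(n)\le n^{\order(1)}$.
\end{itemize}
The lower bounds hold for every $\sigma\in(0,1/2]$. If $R>3$ and Assumption \ref{A3} is dropped, then for infinitely many $J$ every matrix-free method needs $\Omega(\sqrt J)$ evaluations in some market with $J$ products. The implied constants may depend on $R$, $\sigma$, and $\delta$.
\end{theorem}

\section{Computational Methods}
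\label{SEC:Upper}

This section proves the upper bounds, using the methods in Table \ref{TAB:Methods}. Assumptions \ref{A1} and \ref{A2} are in force throughout.

\begin{table}[ht]
\caption{Methods giving the upper bounds, for small fixed $\sigma$ and $\delta$.}
\label{TAB:Methods}
\begin{tabular}{clccc}
Ratio & Method & Section & Evaluations & Lower bound\\ \hline
$R<3$ & $\bsym\zeta$-FPI & \ref{SUB:FPI} & $\order(1)$ & $-$\\
$3<R<5$ & Rescaled $\bsym\zeta$-FPI & \ref{SUB:Rescaled} & $\order(\log n)$ & $\Omega(\log n)$\\
$R>5$ & Halving & \ref{SUB:Halving} & $n^{\order(1)}$ & $\Omega(\sqrt n)$\\ \hline
\end{tabular}
\end{table}

\subsection{$\zeta$ Fixed-Point Iteration}
\label{SUB:FPI}

\begin{lemma}\label{Lip}
In the norm $\norm\cdot_\infty$, the map $\bsym\zeta$ is Lipschitz on $\set B$ with constant
\[
L=\frac{RM-1}{2}+\sigma(2RM-1).
\]
\end{lemma}

\begin{proof}
Let $\norm{\vec x}_\infty\le1$ and $\bar x=\sum_lP_l^Lx_l$. The derivative of $\log P_j^L$ along $\vec x$ is $-\alpha(x_j-\bar x)$. With $f=f(k)$, Eqn. (\ref{Zeta}) gives
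\begin{equation}\label{DZeta}
\big((D\bsym\zeta)\vec x\big)_k
=\Expect_k\Big[\sum_{j\in\set J_f}P_j^L\big((1-\alpha m_j)x_j+\alpha m_j\bar x\big)\Big]
+\Expect_k\big[\alpha(\zeta_k-h_f)(x_k-\bar x)\big].
\end{equation}
The first term has magnitude at most $\sigma(2RM-1)$.

The variable $h_f$ has mean $\zeta_k$ and lies in an interval of length $M-1/R$. The positive and negative parts of $\zeta_k-h_f$ therefore each have mean at most $(M-1/R)/4$. Since $\alpha\le R$ and $-(1-x_k)\le x_k-\bar x\le1+x_k$, the second term has magnitude at most
\[
\frac{RM-1}{4}\big((1+x_k)+(1-x_k)\big)=\frac{RM-1}{2}.\qedhere
\]
\end{proof}

Any point of $\set B$ within $\delta/(1+L)$ of a stationary point is thus a $\delta$-solution. In particular, our lower bounds also apply to approximating equilibrium prices.

\begin{corollary}\label{Contract}
If $L<1$, the market has a unique equilibrium $\vec m^*$. From any point of $\set B$, $t$ steps of $\bsym\zeta$-FPI leave an error of at most $ML^t$.
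\end{corollary}

\begin{proof}
Apply the contraction mapping theorem to the market and to its residual markets, and use Lemmas \ref{Box} and \ref{Equil}.
\end{proof}

Since $L\to(R-1)/2$ as $\sigma\to0$, this proves Theorem \ref{Main} (i). For instance, $L<1$ when $R=1$ and $\sigma\le1/3$, and when $R=2$ and $\sigma\le1/10$.

The next consequence of Eqn. (\ref{DZeta}) will show that our hard markets have equilibria.

\begin{corollary}\label{AllEquil}
If $R\le11/2$ and $\sigma$ is below an absolute constant, every stationary point is an equilibrium.
\end{corollary}

\begin{proof}
In a residual market, $\abs{\bar x}\le\sigma$ and $h_f=1/\alpha+\order(\sigma)$. So Eqn. (\ref{DZeta}) equals $x_k(\Expect_k[\alpha]\Expect_k[1/\alpha]-1)+\order(\sigma)$. By Kantorovich's inequality, the coefficient of $x_k$ lies between $0$ and $(R-1)^2/(4R)\le81/88$. The residual $\bsym\zeta$ map is therefore a contraction, and Lemma \ref{Equil} applies.
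\end{proof}

\subsection{A Rescaled Iteration}
\label{SUB:Rescaled}

For $R<5$, a suitably weighted profit gradient points toward equilibrium from everywhere in $\set B$.

\begin{proposition}\label{Minty}
Let $\Delta=5-R>0$, $\sigma\le(\Delta/50)^2$, and $\bar M=M+\Delta/20$. If $\vec m^*$ is stationary and $\vec m\in\set B$, then
\begin{equation}\label{MintyEq}
\sum_k\frac{m_k-m_k^*}{\bar M-m_k}\,\big(\vec F_\pi(\vec m)\big)_k
\le-\frac\Delta{20}\sum_k\abs{\lambda_k(\vec m^*)}(m_k-m_k^*)^2 .
\end{equation}
\end{proposition}

\begin{proof}
In this proof we drop the superscript $L$, and a star denotes a value at $\vec m^*$. Define
\[
x_k=m_k^*-m_k,\quad y_k=\bar M-m_k,\quad \xi_k=x_k/y_k,\quad
b_k=\bar M-h^*_{f(k)},\quad a_k=\alpha b_k\xi_k .
\]
Then $y_k\ge\Delta/20$, $y_k^*=y_k(1-\xi_k)$, and $\xi_k<1$. Put $K=4-\Delta/5$ and $r=1-\Delta/8$. Since $\Delta\le4$, the bound on $\sigma$ gives $M\le1.01$ and $\bar M\le1+0.06\Delta\le5/4$. From this and stationarity,
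\begin{equation}\label{bFacts}
0<\alpha b_k\le R\bar M-1\le4-0.7\Delta\le Kr,
\qquad
\int\alpha P_k^*b_k\,d\mu=\abs{\lambda_k^*}y_k^* .
\end{equation}
By Eqn. (\ref{Zeta}), the left side of Eqn. (\ref{MintyEq}) is $S_1+S_2$, where
\[
S_1=\int\sum_kP_k(a_k-\alpha x_k)\,d\mu,
\qquad
S_2=\int\alpha\sum_f(\hat\pi_f^*-\hat\pi_f)\sum_{k\in\set J_f}P_k\xi_k\,d\mu .
\]

We first bound $S_1$. Put $d_k=\sqrt{P_k/P_k^*}-1$ and $x_0=0$. For each $\theta$, the difference $\log(P_k/P_k^*)-\alpha x_k$ is the same for $k=0,\dots,J$. The inequality $(z-1)\log z\ge4(\sqrt z-1)^2$ then gives
\[
\alpha\sum_{k=1}^J(P_k-P_k^*)x_k=\sum_{k=0}^J(P_k-P_k^*)\log\frac{P_k}{P_k^*}\ge4\sum_{k=1}^JP_k^*d_k^2 .
\]
Hence
\[
S_1\le\int\sum_kP_k^*\big(a_k-\alpha x_k+2a_kd_k-(4-a_k)d_k^2\big)\,d\mu .
\]

To bound $S_2$, let $X_f^2=\sum_{k\in\set J_f}P_k^*x_k^2$ and $Y_f^2=\sum_{k\in\set J_f}P_k^*d_k^2$. Note that $\abs{x_k}\le M$ and $\hat\pi_f^*-\hat\pi_f=\sum_{k\in\set J_f}\big(P_k^*x_k+(P_k^*-P_k)m_k\big)$. The Cauchy-Schwarz inequality and Assumption \ref{A2} give
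\[
\abs{\hat\pi_f^*-\hat\pi_f}\le\sqrt\sigma\,(X_f+2MY_f),
\qquad
\sum_{k\in\set J_f}P_k\abs{\xi_k}\le\frac{20\sqrt\sigma}{\Delta}(X_f+MY_f).
\]
The product of these bounds is at most $(\Delta/125)(2X_f^2+5Y_f^2)$. As $\alpha\le5$,
\[
S_2\le\frac{2\Delta}{125}\sum_k\abs{\lambda_k^*}x_k^2+\frac\Delta5\int\sum_kP_k^*d_k^2\,d\mu .
\]

Now collect the terms in $d_k$. By Eqn. (\ref{bFacts}) we have $a_k<K$, and
\[
2a_kd_k-(K-a_k)d_k^2\le\frac{a_k^2}{K-a_k}\le\alpha b_k\,\frac{r\xi_k^2}{1-r\xi_k}.
\]
The second inequality holds because $z/(K-z\xi_k)$ increases on $0\le z\le Kr$. Integrating with Eqn. (\ref{bFacts}),
\[
S_1+S_2\le\sum_k\abs{\lambda_k^*}\Big(\xi_ky_k^*-x_k+\frac{r\xi_k^2y_k^*}{1-r\xi_k}+\frac{2\Delta}{125}x_k^2\Big).
\]
The first three terms in parentheses sum to
\[
-\frac{(1-r)x_k^2}{(1-r)y_k+ry_k^*}\le-\frac{\Delta}{8\bar M}x_k^2\le-\frac\Delta{10}x_k^2 .
\]
This proves Eqn. (\ref{MintyEq}).
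\end{proof}

Define
\[
G_k(\vec m)=\frac{(\vec F_\pi(\vec m))_k}{P_k(\vec0)(\bar M-m_k)}
=\frac{\abs{\lambda_k(\vec m)}}{P_k(\vec0)(\bar M-m_k)}\big(\zeta_k(\vec m)-m_k\big).
\]
The \emph{rescaled $\bsym\zeta$-FPI} replaces $\vec m$ by $\vec m+t\,\vec G(\vec m)$ and clips each coordinate to $[0,M]$.

\begin{corollary}\label{Log}
Suppose $R<5$ and $\sigma\le((5-R)/50)^2$. Then the market has a unique equilibrium. There is a step size $t$, depending only on $R$ and $\sigma$, for which the rescaled $\bsym\zeta$-FPI converges to it from any point of $\set B$. Under Assumption \ref{A3} it finds a $\delta$-solution in $\order(\log(n/\delta))$ evaluations, for $\delta\le1/2$.
\end{corollary}

\begin{proof}
Eqn. (\ref{MintyEq}) rules out a second stationary point, both in the market and in its residual markets. Lemmas \ref{Box} and \ref{Equil} give the first claim.

Put $w_k=P_k(\vec0)$, $\langle\vec x,\vec y\rangle_w=\sum_kw_kx_ky_k$, and $\vec x=\vec m-\vec m^*$. On $\set B$, each $P_k^L$ is within a factor $e^{RM}$ of $P_k^0=P_k^L(\theta,\vec0)$. Eqn. (\ref{MintyEq}) therefore gives $\langle\vec G,\vec x\rangle_w\le-c\norm{\vec x}_w^2$.

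Differentiating Eqn. (\ref{Zeta}) along the segment from $\vec m^*$ to $\vec m$ gives
\[
\abs{(\vec F_\pi)_k}\le C_1\int P_k^0\Big(\abs{x_k}+\sum_lP_l^0\abs{x_l}\Big)d\mu .
\]
By the Cauchy-Schwarz inequality, $(\vec F_\pi)_k^2/w_k\le2C_1^2\int P_k^0(x_k^2+\sum_lP_l^0x_l^2)\,d\mu$. Summing over $k$ gives $\norm{\vec G}_w\le C\norm{\vec x}_w$. Both $c$ and $C$ depend only on $R$ and $\sigma$.

Take $t=c/C^2$. Clipping does not increase $\norm{\vec x}_w$, so each step multiplies $\norm{\vec x}_w^2$ by at most $1-c^2/C^2$. Initially $\norm{\vec x}_w\le M$, and Assumption \ref{A3} gives $\norm{\vec x}_\infty\le\sqrt n\norm{\vec x}_w$. Lemma \ref{Lip} completes the proof.
\end{proof}

\subsection{A Method for Any Ratio}
\label{SUB:Halving}

The last method is impractical, because it does a great deal of computation between evaluations. It shows that, at fixed tolerance, no lower bound on evaluations can exceed a polynomial.

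\begin{proposition}\label{Poly}
For fixed $R$, $\sigma$, and $\delta$, some matrix-free method finds a $\delta$-solution with a number of evaluations polynomial in $J$.
\end{proposition}

\begin{proof}
Let $P_l^0=P_l^L(\theta,\vec0)$, and let $\nu_k$ be the probability measure proportional to $P_k^0\,d\mu$. Put $Z=P_0^0+\sum_lP_l^0e^{-\alpha m_l}$ and $W=\sum_{l\in\set J_{f(k)}}P_l^0m_le^{-\alpha m_l}$. Then
\[
\zeta_k=\frac{\int e^{-\alpha m_k}Z^{-1}(1+\alpha WZ^{-1})\,d\nu_k}{\int\alpha e^{-\alpha m_k}Z^{-1}\,d\nu_k}.
\]
On $\set B$, both $Z$ and the denominator lie in a fixed compact subset of $(0,\infty)$. Replace the exponential and the reciprocal by uniform polynomial approximations. Since $\sum_lP_l^0\le1$, the errors do not grow with $J$. So $\bsym\zeta$ is within $\delta/2$ of a polynomial map whose degree $d$ depends only on $R$, $\sigma$, and $\delta$.

The polynomial maps of degree at most $d$ that are bounded by $M+\delta$ on $\set B$ form a ball in a normed space of dimension at most $J(J+1)^d$. Take a $\delta/2$-net of this ball and clip its members to $\set B$. This gives $\exp(\order(J^{d+1}))$ continuous candidate maps $\set B\to\set B$, one of which is within $\delta$ of $\bsym\zeta$ everywhere.

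The coordinatewise median of the surviving candidates is continuous, so it has a fixed point $\vec m$. Evaluate there, and stop if $\vec m$ is a $\delta$-solution. Otherwise some $\zeta_k(\vec m)$ differs from the median by more than $\delta$, and hence from at least half of the candidates by more than $\delta$. Discard those and repeat. The accurate candidate is never discarded, so the method stops after $\order(J^{d+1})$ evaluations.
\end{proof}

\section{Lower Bounds for Matrix-Free Methods}
\label{SEC:Lower}

We build two parallel chains of submarkets. A difference in demand at the first submarket passes along the chains without fading, so their last submarkets have different markups. We then hide which products belong to which chain, in such a way that each evaluation exposes only one more submarket.

In this section and the next, the constructions use a ratio $R\in(3,11/2]$. This loses nothing, because a market that satisfies Assumption \ref{A1} also satisfies it for any larger ratio. Put
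\[
\beta=\frac{R-1}4,\qquad \beta_0=\beta\Big(1-\frac1R\Big)<1,\qquad m_0=\frac{R+1}{2R}.
\]
We describe the markup $m_0-2\beta s/R$ by its \emph{coordinate} $s$. The coordinates $1$ and $-1$ correspond to the markups $1/R$ and $1$.

\subsection{Chains}
A \emph{chain} of length $N$ has nodes $1,\dots,N$ and finitely many types $\theta$. Each type has a coefficient $\alpha_\theta\in\{1,R\}$, two masses $\mu_\theta^+,\mu_\theta^->0$, and attractions $A_{\theta,0},\dots,A_{\theta,N}\ge0$. Index $0$ is the outside good. A type \emph{considers} node $i\ge1$ if $A_{\theta,i}>0$. We require that
\begin{itemize}
\item[(a)] each type considers one node or two consecutive nodes;
\item[(b)] each node is considered by types with both coefficients;
\item[(c)] $\mu_\theta^+=\mu_\theta^-$ unless $\theta$ considers only node $1$.
\end{itemize}
For $\vec s\in\mathbb R^N$ and $\alpha\in\{1,R\}$, define
\[
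Z_\theta(\vec s)=A_{\theta,0}+\sum_{l=1}^NA_{\theta,l}e^{2\beta\alpha_\theta s_l/R},
\qquad
D_i^{\alpha,\pm}(\vec s)=\sum_{\theta:\,\alpha_\theta=\alpha}\alpha\mu_\theta^\pm\frac{A_{\theta,i}e^{2\beta\alpha s_i/R}}{Z_\theta(\vec s)} .
\]
Call $\vec s\in(-1,1)^N$ a \emph{$(\rho,\pm)$-solution} if
\begin{equation}\label{ChainEq}
\Big|\,2\artanh s_i-\log\frac{D_i^{R,\pm}(\vec s)}{D_i^{1,\pm}(\vec s)}\Big|\le\rho
\quad\text{for all }i .
\end{equation}
With $\rho=0$, this is the markup equation for nodes made up of infinitesimal firms. The chain is \emph{$\rho$-transmitting} if $\abs{s_N^+-s_N^-}>\rho$ for every $(\rho,+)$-solution $\vec s^+$ and $(\rho,-)$-solution $\vec s^-$. Its \emph{weight} is
\[
w=\frac{\min_i\sum_\theta\min(\mu_\theta^+,\mu_\theta^-)A_{\theta,i}/Z_\theta(\vec0)}{\sum_\theta(\mu_\theta^++\mu_\theta^-)} .
\]

\subsection{Hiding a Chain in a Market}

\begin{proposition}\label{Hide}
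Given $R$ and $\rho>0$ there is $\delta_0>0$, and given also $\sigma$ there are constants $F$ and $C$, with the following property. Suppose a $\rho$-transmitting chain has length $N$ and weight $w$. Then any matrix-free method that makes fewer than $N$ evaluations fails to find a $\delta_0$-solution in some market with $F$ firms and at most $CN^2$ products that satisfies Assumptions \ref{A1}--\ref{A3} with $n=CN/w$. Every stationary point of this market is an equilibrium.
\end{proposition}

\begin{proof}
Implied constants in this proof depend only on $R$. Let $\nu\in(0,1/2)$ be small, depending on $R$ and $\rho$. Put $\delta_0=\nu$ and take an integer $g\ge\max(1/\nu,e^{2R}/\sigma)$.

\emph{The markets.} Each node consists of $g$ blocks of $12Ng$ products, so it has $I=12Ng^2$ products. There are $F=2g$ firms. For each $l\le g$, one firm owns block $l$ of every odd node and another owns block $l$ of every even node. Costs are zero.

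A \emph{labeling} is a vector $\bsym\chi\in[-1,1]^J$ that sums to zero on each block. Each labeling defines a market. For every type $\theta$ of the chain, the market has two types $(\theta,\pm)$ with coefficient $\alpha_\theta$ and masses proportional to $\mu_\theta^\pm$. Their exponentiated utility for the outside good is $A_{\theta,0}+b$. For product $j$ in node $i$ it is $a_j^{\theta,\pm}\phi_j^{\alpha_\theta}$, where
\[
a_j^{\theta,\pm}=\frac{A_{\theta,i}(1\pm\chi_j)+b}{I},
\qquad
\phi_j^\alpha=e^{-\alpha(m_j-m_0)} .
\]
Let $Z^{\theta,\pm}$ be the corresponding Logit denominator.

The constant $b>0$ serves only to make utilities finite. By (b), we can take it so small that it changes each denominator, and each product's demand from the consumers with either coefficient, by a factor $1+\order(\nu)$. This holds uniformly over labelings and over $\vec m\in[0,2]^J$.

For every type, each firm holds at most a fraction $1/g$ of $\sum_ja_j^{\theta,\pm}$. Its share on $[0,2]^J$ is thus at most $e^{2R}/g$. This gives Assumption \ref{A2}, and for small $\nu$ Corollary \ref{AllEquil} gives the last claim of the proposition. Moreover $a_j^{\theta,+}+a_j^{\theta,-}\ge2A_{\theta,i}/I$ and $Z^{\theta,\pm}=\order(Z_\theta(\vec0))$ on $\set B$. So $P_j(\vec0)=\Omega(w/I)$, which gives Assumption \ref{A3}.

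\emph{The adversary.} We may assume the method makes exactly $N-1$ evaluations. The adversary keeps a list of test vectors in $\mathbb R^J$, initially containing only $\vec1$. To \emph{fix} a node, it chooses the labels on each block of that node as an extreme point of the polytope of vectors in $[-1,1]^{12Ng}$ that are orthogonal, on that block, to every listed vector. The list never has more than $12N$ members. So at most $12N$ labels in the block, a fraction $1/g$, differ from $\pm1$.

Let evaluation $q$ be $(\vec m,\vec d)$, and regard all quantities as functions of $t$ along $\vec m+t\vec d$. To \emph{record} a vector function is to add its value and derivative at $t=0$ to the list. The adversary proceeds as follows.
\begin{itemize}
\item[1.] It records $(\phi_j^\alpha)_j$ for $\alpha\in\{1,R\}$, and then fixes node $q$.
\item[2.] It answers from the labeling $\bsym\chi'$ that has the fixed labels on nodes $1,\dots,q$ and zeros elsewhere.
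\item[3.] It records $(\phi_j^\alpha m_j)_j$ and $(\phi_j^\alpha\eta_j')_j$ for $\alpha\in\{1,R\}$, where $\bsym\eta'$ is the BLP-markup function under $\bsym\chi'$.
\end{itemize}
Each evaluation adds $12$ vectors. After the last one, the adversary fixes node $N$. Call the resulting labeling $\bsym\chi^{(1)}$, and let $\bsym\chi^{(2)}$ be obtained from it by negating the labels on node $N$.

\emph{Both labelings give all the answers.} Let $\bsym\chi$ be either labeling and consider evaluation $q$. Write $\equiv$ for equality of values and first derivatives at $t=0$. For $\vec y\in\{\vec1,\vec m,\bsym\eta'\}$ put
\[
S_f^{\theta,\pm}[\vec y]=\sum_{j\in\set J_f}a_j^{\theta,\pm}\phi_j^{\alpha_\theta}y_j .
\]
The labelings $\bsym\chi$ and $\bsym\chi'$ differ only on nodes beyond $q$. There $\bsym\chi$ is orthogonal, block by block, to everything recorded at evaluation $q$. So each $S_f^{\theta,\pm}[\vec y]$, and hence each $Z^{\theta,\pm}$, agrees under the two labelings in the sense of $\equiv$.

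Each of $P_k$, $\lambda_k$, and $(\tilde{\bsym\Gamma}^\top\vec y)_k$ is a sum over types of $\mu_\theta^\pm a_k^{\theta,\pm}\phi_k^{\alpha_\theta}$ times a smooth function of $\alpha_\theta$, $Z^{\theta,\pm}$, and $S_{f(k)}^{\theta,\pm}[\vec y]$. The only remaining difference between the labelings is in the factor $a_k^{\theta,\pm}$. If $k$ lies in a node $i>q$, this factor changes by $\pm A_{\theta,i}\chi_k/I$. Otherwise it does not change.

Suppose then that $\theta$ considers the node $i>q$ containing $k$. By (c), $\mu_\theta^+=\mu_\theta^-$. By (a), $\theta$ considers no node before $q$, so step 1 ensures $Z^{\theta,+}\equiv Z^{\theta,-}$. Firm $f(k)$ has no products in nodes $i\pm1$, so also $S_{f(k)}^{\theta,+}[\vec y]\equiv S_{f(k)}^{\theta,-}[\vec y]$. The changes for $(\theta,+)$ and $(\theta,-)$ therefore cancel.

It follows that $\vec P$, $\bsym\Lambda$, $\vec F_\pi$, and $\vec F_\zeta$ agree to first order under $\bsym\chi$ and $\bsym\chi'$. It also follows that $(\bsym\Lambda-\tilde{\bsym\Gamma}^\top)\bsym\eta'\equiv-\vec P$ under $\bsym\chi$. The matrix is nonsingular, so $\bsym\eta\equiv\bsym\eta'$. Thus the answer is exact for $\bsym\chi$.

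\emph{A solution reveals the labels.} Let $\vec m$ be a $\nu$-solution under $\bsym\chi$, and let $z_j$ be the coordinate of $m_j$. Let $\lambda_k^\alpha$ be the part of $\lambda_k$ due to consumers with coefficient $\alpha$. Since $\hat\pi_f^L=\order(\nu)$, Eqn. (\ref{Zeta}) gives $m_k=\Expect_k[1/\alpha]+\order(\nu)$. In coordinates this reads
\[
z_k=\tanh\Big(\frac12\log\frac{\lambda_k^R}{\lambda_k^1}\Big)+\order(\nu).
\]
Suppose $k$ lies in node $i$ and $\chi_k=1$. Apart from $b$, only the types $(\theta,+)$ buy $k$, so
\[
z_k=\tanh(\beta_0z_k+H_i)+\order(\nu),
\qquad
H_i=\frac12\log\frac{\sum_{\alpha_\theta=R}R\mu_\theta^+A_{\theta,i}/Z^{\theta,+}}{\sum_{\alpha_\theta=1}\mu_\theta^+A_{\theta,i}/Z^{\theta,+}} .
\]
Because $\beta_0<1$, the equation $s=\tanh(\beta_0s+H_i)$ has a unique root $s_i^+$, and $z_k=s_i^++\order(\nu)$ for all such $k$.

The weights $(1+\chi_j)/I$ sum to one on each node, and all but $\order(\nu)$ of this weight is on products labeled $1$. Hence $Z^{\theta,+}=(1+\order(\nu))Z_\theta(\vec s^+)$. Substituting into $H_i$ shows that $\vec s^+$ satisfies Eqn. (\ref{ChainEq}) with error $\order(\nu)$. In the same way, the products labeled $-1$ are within $\order(\nu)$ of an $(\order(\nu),-)$-solution.

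Finally, the method outputs the same $\vec m$ under $\bsym\chi^{(1)}$ and $\bsym\chi^{(2)}$. Some product $k$ in node $N$ has label $1$ in one of them and $-1$ in the other. If $\vec m$ were a $\nu$-solution under both, $z_k$ would be within $\order(\nu)$ of the last coordinates of an $(\order(\nu),+)$-solution and of an $(\order(\nu),-)$-solution. For small $\nu$ this contradicts $\rho$-transmission.
\end{proof}

\subsection{Ratios Above Three}
In the first chain, the price-sensitive customers of each node buy mostly from the previous node, which is much larger. A small deviation in markups is multiplied in magnitude by $\beta/(1-\beta)$ from one node to the next. For $R<5$, this factor exceeds one exactly when $R>3$. Attractions that are not mentioned are zero.

\begin{example}\label{EX:Three}
Let $3<R\le5$. Choose $\tau\in(0,1)$ with $\artanh\tau<2\beta\tau$, which is possible because $2\beta>1$. For each node $i$, take two types:
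\begin{itemize}
\item coefficient $1$, mass $\varepsilon^{2i}$, and attraction $1$ to node $i$;
\item coefficient $R$, mass $\varepsilon^{2i-1}/R$, attraction $\varepsilon$ to node $i$, and attraction $1$ to node $i-1$ (the outside good if $i=1$).
\end{itemize}
For $i=1$, multiply the second mass by $e^{\pm2\beta\tau}$ to obtain $\mu^\pm$. There are $\varepsilon,\rho>0$, depending only on $R$, for which this chain is $\rho$-transmitting for every $N$. Its weight is $\Omega(\varepsilon^{2N})$.
\end{example}

\begin{proof}
Put $s_0=\mp\tau$. Then $D_i^{1,\pm}=\varepsilon^{2i}$ and $D_i^{R,\pm}=\varepsilon^{2i}e^{2\beta(s_i-s_{i-1})}(1+\order(\varepsilon))$. With $\psi(s)=\artanh s-\beta s$, Eqn. (\ref{ChainEq}) becomes
\[
\psi(s_i)=-\beta s_{i-1}+\order(\varepsilon+\rho).
\]
The function $\psi$ is odd and increasing, and $\psi(\tau)<\beta\tau$. Choose $\varepsilon$ and $\rho<\tau$ so that the error is less than $\beta\tau-\psi(\tau)$. Then $\abs{s_{i-1}}\ge\tau$ forces $\abs{s_i}\ge\tau$, with the opposite sign. By induction, $s_N^+$ and $s_N^-$ have opposite signs and magnitudes at least $\tau$. The total mass is bounded, which gives the weight.
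\end{proof}

\subsection{Ratios Above Five}
The nodes in Example \ref{EX:Three} shrink geometrically, and Corollary \ref{Log} shows that exponentially small shares are unavoidable when $R<5$. Above five they can be avoided. We alternate two kinds of node. A \emph{relay} passes a weak signal forward and a much weaker one backward. An \emph{amplifier} is tuned so that its linear term cancels, and so responds with the cube root of its input.

\begin{example}\label{EX:Five}
Let $R>5$ be close to $5$. Define $\varepsilon$, $\varepsilon'$, and $\bar s$ by
\[
\varepsilon=\frac{R-5}{R^2-1},\qquad\varepsilon'=R^2\varepsilon,\qquad
2\artanh\bar s=\log\frac{(1-\varepsilon)(1-\varepsilon')}{\varepsilon\varepsilon'} .
\]
The $N=2\ell-1$ nodes are, in order, amplifier $1$, relay $1$, amplifier $2$, \dots, amplifier $\ell$. For each $i\le\ell$, take two types:
\begin{itemize}
\item coefficient $1$, mass $1/(1-\varepsilon')$, attraction $1-\varepsilon'$ to amplifier $i$, and attraction $\varepsilon'e^{-2\beta\bar s/R}$ to relay $i$ (if $i=\ell$, attraction $\varepsilon'$ to the outside good instead);
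\item coefficient $R$, mass $1/(R\varepsilon)$, attraction $\varepsilon$ to amplifier $i$, and attraction $(1-\varepsilon)e^{-2\beta\bar s}$ to relay $i-1$ (if $i=1$, attraction $1-\varepsilon$ to the outside good instead).
\end{itemize}
For $i=1$, multiply the second mass by $e^{\pm1}$ to obtain $\mu^\pm$. If $R$ is close enough to $5$, this chain is $\varepsilon^4$-transmitting for every $\ell$. For fixed $R$ its weight is $\Omega(1/N)$.
\end{example}

\begin{proof}
The weight is immediate, since the masses do not depend on $\ell$. In the rest of the proof, implied constants are absolute and $\varepsilon$ is small.

Write $s_i$ for the coordinate of amplifier $i$ and $\bar s+y_i$ for that of relay $i$, with $y_0=y_\ell=0$. Put
\[
U(x)=\log(1-\varepsilon+\varepsilon e^{2\beta x}),
\qquad
V(x)=\log(1-\varepsilon'+\varepsilon'e^{-2\beta x/R}).
\]
Both vanish at zero, and their first three derivatives are $\order(\varepsilon)$ on $[-3,3]$. Eqn. (\ref{ChainEq}) reads
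\begin{align}
2\artanh s_i&=2\beta(s_i-y_{i-1})-U(s_i-y_{i-1})+V(s_i-y_i)+\order(\rho),\label{Amp}\\
2\artanh(\bar s+y_i)&=2\artanh\bar s+\tfrac{2\beta}R(s_i-y_i)+V(s_i-y_i)-U(s_{i+1}-y_i)+\order(\rho),\label{Relay}
\end{align}
with an extra term $\pm1$ on the right of Eqn. (\ref{Amp}) when $i=1$.

Consider a relay. The derivative of $x\mapsto\tanh(\artanh\bar s+x)$ is $\Theta(\varepsilon^2)$ on bounded sets. So Eqn. (\ref{Relay}) gives $y_i=\Theta(\varepsilon^2)s_i+\varepsilon^2\order(\abs{y_i}+\varepsilon\abs{s_{i+1}}+\rho)$. Absorbing the term in $\abs{y_i}$,
\begin{equation}\label{RelayEst}
y_i=\Theta(\varepsilon^2)s_i+\order(\varepsilon^3\abs{s_{i+1}}+\rho).
\end{equation}

Now consider an amplifier. Eqn. (\ref{Amp}) gives
\[
2\artanh s_i-2\beta s_i+U(s_i)-V(s_i)=-\Theta(1)y_{i-1}+\order(\varepsilon\abs{y_i}+\rho).
\]
The choice of $\varepsilon$ and $\varepsilon'$ ensures that
\[
2\beta-U'(0)+V'(0)=2\beta(1-\varepsilon-\varepsilon'/R)=2,
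\qquad
U''(0)-V''(0)=4\beta^2\varepsilon(\varepsilon'-\varepsilon).
\]
Taylor's theorem and Eqn. (\ref{RelayEst}) then give, for $i\ge2$ and with $s_{\ell+1}=0$,
\begin{equation}\label{Cubic}
2(\artanh s_i-s_i)=-\Theta(\varepsilon^2)s_{i-1}
+\order\big(\varepsilon\abs{s_i}^3+\varepsilon^2s_i^2+\varepsilon^3\abs{s_i}+\varepsilon^4\abs{s_{i+1}}+\rho\big).
\end{equation}
For $\rho\le\varepsilon^4$ the error is $\order(\varepsilon\abs{s_i}^3+\varepsilon^4)$. Since $\abs{\artanh s-s}\ge\abs s^3/3$, we obtain
\[
(2+\order(\varepsilon))(\artanh s_i-s_i)=-\Theta(\varepsilon^2)s_{i-1}+\order(\varepsilon^4).
\]

Let $\tau=\varepsilon^{3/2}$. If $\abs{s_{i-1}}\ge\tau$, the right side has the sign of $-s_{i-1}$ and magnitude $\Omega(\varepsilon^{7/2})$. But $\artanh\tau-\tau=\order(\varepsilon^{9/2})$. So $\abs{s_i}\ge\tau$, and $s_i$ has the sign of $-s_{i-1}$. For $i=1$ the right side is $\pm1+\order(\varepsilon^4)$, so $\pm s_1\ge\tau$. By induction $\abs{s_\ell^+-s_\ell^-}\ge2\tau>\varepsilon^4$.
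\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
The upper bounds are Corollary \ref{Contract}, Corollary \ref{Log}, and Proposition \ref{Poly} with $J\le n$.

For $3<R<5$, Proposition \ref{Hide} and Example \ref{EX:Three} give $Q(n)\ge N$ whenever $n\ge CN\varepsilon^{-2N}$. Hence $Q(n)=\Omega(\log n)$. For $R>5$, use Example \ref{EX:Five} with a ratio in $(5,R]$ close to $5$. This gives $Q(n)\ge N$ whenever $N$ is odd and $n\ge CN^2$. Hence $Q(n)=\Omega(\sqrt n)$. In both cases $\sigma$ is arbitrary and the markets have $J=12g^2N^2$ products, which gives the remaining claims.
\end{proof}

\section{Other Examples}
\label{SEC:Other}

\subsection{An Unstable Equilibrium}
Above five, $\bsym\zeta$-FPI can fail even locally.

\begin{example}\label{EX:Ring}
For every $R>5$ and $\sigma\in(0,1/2]$, there is a market satisfying Assumptions \ref{A1} and \ref{A2}, with six consumer types and single-product firms, that has exactly one stationary point. This point is an equilibrium, and $D\bsym\zeta$ has an eigenvalue there with real part greater than one. It is therefore an unstable fixed point of $\vec m\leftarrow\vec m+t(\bsym\zeta(\vec m)-\vec m)$ for every $t>0$.
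\end{example}

\begin{proof}
We may take $R$ close to $5$. Close the chain of Example \ref{EX:Five} into a ring of three amplifiers and three relays. Indices are taken modulo $3$, and there are no outside attractions or factors $e^{\pm1}$. Let $\vec T$ be the map on $\mathbb R^6$ with components $\tanh(\frac12\log(D_i^R/D_i^1))$. Its fixed points are the solutions of Eqns. (\ref{Amp}) and (\ref{Relay}) with $\rho=0$.

The point $\vec s=\vec y=\vec0$ is the only one. Indeed, if some $\abs{s_i}\ge\varepsilon^{3/2}$, three sign changes around the ring give a contradiction. Otherwise Eqn. (\ref{Cubic}) gives $\varepsilon^2\norm{\vec s}_\infty=\order(\varepsilon^3\norm{\vec s}_\infty)$. So $\vec s=\vec0$, and then $\vec y=\vec0$ by Eqn. (\ref{RelayEst}).

Put $\kappa=1-\bar s^2=\Theta(\varepsilon^2)$. By cyclic symmetry, the Jacobian of $\vec T$ at this point splits into blocks
\[
\begin{pmatrix}1&-\beta\bar\omega+\order(\varepsilon)\\ \kappa(\beta/R+\order(\varepsilon))&\order(\kappa)\end{pmatrix},
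\qquad\omega^3=1 .
\]
Their eigenvalues are $\order(\kappa)$ and $1-\kappa(\beta^2\bar\omega/R+\order(\varepsilon))$. None equals one, and for $\omega\ne1$ the second has real part greater than one.

Now fix $\varepsilon$ and place $g$ single-product firms at each node. Give each product in node $i$ the attraction $A_{\theta,i}/g+g^{-2}$, and the outside good the attraction $A_{\theta,0}+g^{-2}$. Firms' shares on $\set B$ are $\order(1/g)$. With the Logit denominators held fixed, $\zeta_k$ is the same function of $m_k$ for all products in a node. Its slope has magnitude at most $\beta_0+\order(1/g)<1$. So at any stationary point, markups are equal within nodes.

Such markup vectors form a six-dimensional subspace that $\bsym\zeta$ preserves. On its intersection with $\set B$, the map $\bsym\zeta$ written in coordinates converges in $C^1$ to $\vec T$ as $g\to\infty$. The only fixed point of $\vec T$ is nondegenerate. So for large $g$ there is exactly one stationary point, and the eigenvalue with real part greater than one persists. Corollary \ref{AllEquil} shows that the point is an equilibrium.
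\end{proof}

\subsection{Multiple Equilibria}
The ratio five in the uniqueness claim of Corollary \ref{Log} is also sharp.

\begin{example}
For every $R>5$ and $\sigma\in(0,1/2]$, there is a market satisfying Assumptions \ref{A1} and \ref{A2}, with two consumer types and identical single-product firms, that has at least three equilibria.
\end{example}

\begin{proof}
We may take $R\le11/2$. Use one node. One type has coefficient $1$, mass $1$, and attraction $1$ to the node. The other has coefficient $R$, mass $1/(R\varepsilon)$, attraction $\varepsilon$ to the node, and attraction $1$ to the outside good. Then $T(s)=\tanh(\beta s+\order(\varepsilon))$ with $\beta>1$. For small $\varepsilon$, the function $T(s)-s$ changes sign at least three times on $[-1,1]$. Place $g$ firms at the node as in Example \ref{EX:Ring}. For large $g$ the sign changes persist and give three symmetric stationary points. They are equilibria by Corollary \ref{AllEquil}.
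\end{proof}

\subsection{Remaining Cases}
The thresholds $3$ and $5$ are exact for sufficiently small firms. For larger firms the lower bounds still hold, but the transitions may come at smaller ratios. We have not determined the growth of $Q(n)$ at $R=3$ or $R=5$, or its exponent when $R>5$. Nor do we know whether $\bsym\zeta$-FPI without rescaling always converges for small firms when $3<R<5$.

\begin{thebibliography}{99}

\bibitem[Aksoy-Pierson et~al.(2013)]{AAF13}
Aksoy-Pierson, M., G. Allon, and A. Federgruen (2013). Price competition under mixed multinomial logit demand functions. \emph{Management Science} 59, 1817--1835.

\bibitem[Beck and Fiala(1981)]{BF81}
Beck, J. and T. Fiala (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1--8.

\bibitem[Berry et~al.(1995)]{Berry95}
Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63, 841--890.

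\bibitem[Brock and Durlauf(2001)]{BD01}
Brock, W. A. and S. N. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68, 235--260.

\bibitem[Conlon and Gortmaker(2020)]{CG20}
Conlon, C. and J. Gortmaker (2020). Best practices for differentiated products demand estimation with PyBLP. \emph{RAND Journal of Economics} 51, 1108--1161.

\bibitem[Hirsch et~al.(1989)]{HPV89}
Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity} 5, 379--416.

\bibitem[Jang and Ryu(2026)]{JR26}
Jang, U. and E. K. Ryu (2026). Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

\bibitem[Koh(2026)]{Koh26}
Koh, P. S. (2026). Demand curvature and pass-through in multiproduct oligopoly. arXiv:2604.21423.

\bibitem[Littlestone(1988)]{Lit88}
Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2, 285--318.

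\bibitem[Mertikopoulos and Zhou(2019)]{MZ19}
Mertikopoulos, P. and Z. Zhou (2019). Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming} 173, 465--507.

\bibitem[Morrow and Skerlos(2010a)]{MS10}
Morrow, W. R. and S. J. Skerlos (2010a). Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand: A technical framework for analysis and efficient computational methods. arXiv:1012.5836.

\bibitem[Morrow and Skerlos(2010b)]{MS10b}
Morrow, W. R. and S. J. Skerlos (2010b). On the existence of Bertrand-Nash equilibrium prices under logit demand. arXiv:1012.5832.

\bibitem[Morrow and Skerlos(2011)]{MS11}
Morrow, W. R. and S. J. Skerlos (2011). Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. \emph{Operations Research} 59, 328--345.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
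Nemirovski, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Nocke and Schutz(2018)]{NS18}
Nocke, V. and N. Schutz (2018). Multiproduct-firm oligopoly: An aggregative games approach. \emph{Econometrica} 86, 523--557.

\bibitem[Wang(2026)]{Wang26}
Wang, T. (2026). Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

\end{thebibliography}

\end{document}
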